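\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Cost Sharing Security Information with Unbounded Valuations: The Optimal Competitive Ratio for Maximum Delay Is 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A group of agents jointly buys a piece of security information, and agents who
contribute less receive it later. Guo, Yang and Babar gave a randomized
strategy-proof mechanism whose maximum delay is $4$-competitive against an
undominated benchmark. They assume that no valuation exceeds the cost, and that
some agent does not pay under the benchmark. Without the first assumption,
their ratio is unbounded. We remove that assumption. For arbitrary non-negative
valuations, we prove that there is a deterministic, strategy-proof,
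individually rational and ex post budget balanced mechanism that is
$2$-competitive under the second assumption alone. On this domain, no smaller
constant holds for all numbers of agents, even with randomization, and no
finite ratio is possible without the second assumption. Our mechanism is a
limit of finite mechanisms whose size is exponential in the number of agents.
\keywords{Mechanism design \and Cost sharing \and Release delay \and
Competitive analysis.}
\end{abstract}

\section{Introduction}

Information about a software vulnerability is expensive to buy and free to
copy. Organizations exposed to the same bug therefore have good reason to buy
it together, and a non-profit broker would like to pass it on to all of them.
But nobody contributes if the information is handed out immediately and for
free. The broker can collect payments by making some agents wait, and those
agents stay unprotected in the meantime.

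Guo, Yang and Babar~\cite{GYB} asked how short the wait can be when the broker
has no prior knowledge of the valuations. Their benchmark, \textsc{CSOD}, finds
the earliest release date for free riders at which some group is still willing
to split the cost evenly in return for immediate access. It is undominated, but
it can be manipulated. Their main theorem states that a randomized
strategy-proof mechanism, \textsc{GCSOD}, has at most $4$ times the maximum
delay of \textsc{CSOD}, under two assumptions:
\begin{itemize}
\item[(A1)] every valuation is at most the cost of the bug;
\item[(A2)] some agent stays out of the cost sharing under \textsc{CSOD}.
\end{itemize}
A single agent with no interest in the bug is enough for (A2). Assumption (A1)
is more restrictive, since one large customer may have far more at stake than
the seller's asking price. The authors acknowledge this and name the removal of
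such assumptions as future work.

We determine the best competitive ratio without (A1). There is a deterministic
mechanism that is $2$-competitive on every profile satisfying (A2)
(Theorem~\ref{th:main}). With $n\ge3$ agents, every mechanism, randomized or
not, has ratio at least $2-2/(n-1)$ on these profiles (Theorem~\ref{th:lower}),
and (A2) cannot be removed as well (Proposition~\ref{pr:A2}). For total delay,
when at least half of the agents stay out of the benchmark's cost sharing, the
ratio $8$ of~\cite{GYB} becomes $4$, again without (A1).

These results concern what incentives allow, and we do not give a
polynomial-time mechanism. For every $\varepsilon>0$, finite linear programs of
exponential size yield a mechanism that satisfies all the constraints exactly
and misses the delay bound by at most an additive $\varepsilon$. The exact
bound follows by compactness.

\section{Related Research}

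The benchmark is built on Moulin's serial cost sharing~\cite{Moulin}. The
mechanism \textsc{GCSOD} splits the agents at random and gives each group the
deadline computed from the other, much like the sampling cost sharing auction
of Fiat et al.~\cite{FGHK}. Wang and Guo~\cite{WG} studied release delays under
a known prior and proved that a single deadline is asymptotically optimal. Guo
et al.~\cite{GGWYB} treat both the Bayesian and the prior-free problem, with
valuations restricted to be at most the cost. We know of no earlier constant
ratio for unbounded valuations.

Our methods owe most to competitive auctions for digital goods. Goldberg et
al.~\cite{GHKSW} derived lower bounds from the equal-revenue distribution, and
we use the same distribution. Chen, Gravin and Lu~\cite{CGL} obtained optimal
auctions by reducing their existence to one inequality for each monotone set of
profiles, weighted by the equal-revenue density. We follow this plan, but their
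theorem does not cover our constraints. In an auction, each bidder can be
offered one whole unit. Here, the time that may be withheld from an agent
depends on all reports, including her own. Moreover, the whole life of the bug
must be withheld from everybody whenever the bug is not bought.

We also borrow two mathematical tools. One is Daniels' formula for uniform
order statistics~\cite{Daniels}, whose short proof we include. The other is the
idea of obtaining a monotone solution by minimizing a sum of squares. It is due
to Gutmann et al.~\cite{GKRS} and was brought to mechanism design by Gershkov
et al.~\cite{GGKMS}.

\section{Model Description}

We work in the model of~\cite{GYB}. A bug costs $1$ and is useful during the
time interval $[0,1]$. There are $n$ agents, and agent $i$ has a private type
$v_i\in[0,\infty)$. Given the reports $v$, a mechanism decides whether the bug
is sold to the agents, and chooses allocation times $t_i(v)\in[0,1]$ and
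payments $p_i(v)$. Agent $i$ has utility $(1-t_i)v_i-p_i$. We call a mechanism
\emph{feasible} if it has the following three properties.

\begin{itemize}
\item Strategy-proofness: whatever the others report, an agent maximizes her
utility by reporting her type.
\item Individual rationality: a truthful agent's utility is non-negative.
\item Ex post budget balance: if the bug is sold, then $\sum_ip_i=1$.
Otherwise, $p_i=0$ and $t_i=1$ for all $i$.
\end{itemize}

For a randomized mechanism, $t_i$ and $p_i$ denote expectations, while budget
balance is required in every realization. The two objectives are
\[
\textsc{Max-Delay}=\max_i t_i(v),\qquad \textsc{Sum-Delay}=\sum_i t_i(v).
\]

It is convenient to use the \emph{inverse types} $x_i=1/v_i\in(0,\infty]$. For
a vector $x$ of any length, with sorted coordinates
$x_{(1)}\le x_{(2)}\le\cdots$, let
\[
D(x)=\min_k \frac{x_{(k)}}{k},
\]
and let $D=\infty$ for the empty vector. Raising or deleting a coordinate
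cannot decrease $D$, and infinite coordinates can be ignored. We also have
\begin{equation}\label{eq:delete}
\frac1{D(x)}\le\frac1{D(x_{-i})}+\frac1{x_i}.
\end{equation}
Indeed, let $1/D(x)=k/x_{(k)}$. If $i$ is not among the first $k$ agents in
sorted order, then $1/D(x_{-i})\ge k/x_{(k)}$. Otherwise,
$1/D(x_{-i})\ge(k-1)/x_{(k)}$ and $1/x_i\ge1/x_{(k)}$.

Vectors are compared coordinatewise. A \emph{down-set} is a set that is closed
under lowering coordinates. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$,
and $\ind{\cdot}$ is an indicator.

\section{Prior-Free Settings}

We first recall the benchmark.

\begin{definition}[\cite{GYB}]
The \textbf{optimal deadline} of a profile is $D^*(v)=\min\{1,D(x)\}$. Under
cost sharing with optimal deadline (\textsc{CSOD}), let $k^*$ be the largest
$k$ for which at least $k$ agents have $v_i\ge1/(kD^*)$, or $0$ if there is no
such $k$. The $k^*$ highest agents \emph{participate}: they pay $1/k^*$ each
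and have allocation time $0$. The others pay nothing and have allocation time
$D^*$.
\end{definition}

Thus \textsc{CSOD} has \textsc{Sum-Delay} $(n-k^*)D^*$, and under (A2) it has
\textsc{Max-Delay} $D^*$. An agent of type $0$ never participates.

\begin{definition}
A mechanism is \textsc{$\alpha$-Max-Delay-Competitive} on a set of profiles if,
on each of them, its \textsc{Max-Delay} is at most $\alpha$ times that of
\textsc{CSOD}. We define \textsc{$\alpha$-Sum-Delay-Competitive} in the same
way.
\end{definition}

\begin{example}
Take the profile $(H,0)$ with $H>1$, so that $D^*=1/H$. With probability $1/2$,
\textsc{GCSOD} puts both agents in the same group. Their deadline is then
computed from an empty group and equals $1$, so the second agent waits until
time $1$. The ratio is at least $H/2$.
\end{example}

We will design the payments first and derive the times from them. If $p_i$ is
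non-increasing in $x_i$, then Myerson's payment identity~\cite{Myerson},
written in inverse types, suggests
\begin{equation}\label{eq:time}
t_i(x)=\int_0^{x_i}\bigl(p_i(z,x_{-i})-p_i(x)\bigr)\dd z.
\end{equation}
An agent's delay is then at most the area under her payment curve up to her
report. We control this area by comparison with the reference curve
\[
g(z,d)=\frac{2}{\ell(\ell+1)},\qquad\text{where }\ell=\lceil z/d\rceil
\text{ and } z,d>0.
\]
It is non-increasing in $z$ and non-decreasing in $d$. Its area
$G(z,d)=\int_0^zg(r,d)\dd r$ equals $2d\ell/(\ell+1)$ at $z=\ell d$. So
$G(\cdot,d)$ is a piecewise linear interpolation of the concave function
$2zd/(z+d)$, and
\begin{equation}\label{eq:area}
G(z,d)\le\frac{2}{1/z+1/d}\qquad(0<z\le\infty).
\end{equation}
For $s>0$, put $d_s(y)=\min\{D(y),s\}$. By~\eqref{eq:delete}
and~\eqref{eq:area},
\begin{equation}\label{eq:goal}
G\bigl(x_i,d_s(x_{-i})\bigr)\le2D(x).
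\end{equation}

Charging $g(x_i,d_s(x_{-i}))$ would therefore give the delay we want. These
charges do not add up to $1$. We show that they are large enough \emph{on
average over every down-set} on which $D\le s$ (Lemma~\ref{le:cover}). We then
show that average conditions of this kind can be turned into exact budget
balance without increasing any area (Lemma~\ref{le:share}).

A \emph{test function} is a bounded, non-negative, non-increasing function on
$(0,\infty)^m$ with bounded support. Integrals are with respect to Lebesgue
measure, and for $m=0$ they mean evaluation at the empty vector.

\begin{lemma}\label{le:daniels}
Let $j\ge1$ and let $y$ be uniform on $(0,L]^j$. For $0\le\tau<L/j$, we have
$\Pr[D(y)>\tau]=1-j\tau/L$ (Daniels~\cite{Daniels}). For every test function
$F$, the mean $\mathbb{E}[F(y)\mid D(y)>\tau]$ is non-increasing in $\tau$ on
this range.
\end{lemma}

\begin{proof}
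We have $D(y)>\tau$ exactly when the largest coordinate exceeds $j\tau$ and the
other $j-1$ coordinates have $D>\tau$. By induction, the event has volume
\[
j\int_{j\tau}^Lz^{j-2}\bigl(z-(j-1)\tau\bigr)\dd z=L^{j-1}(L-j\tau).
\]
Conditional on the event, the largest coordinate has distribution function
\[
(z/L)^{j-1}\,\frac{(z-j\tau)^+}{L-j\tau}\qquad(0<z\le L),
\]
so it is stochastically non-decreasing in both $\tau$ and $L$. Given that it
equals $z$, the other coordinates follow the same conditional law with
$(j-1,z)$ in place of $(j,L)$. By induction, the sorted vectors can be coupled
to be non-decreasing in $(\tau,L)$. Applying a common random permutation
couples the unsorted vectors, which proves the second statement.
\qed
\end{proof}

Let $K_s(y)$ be the largest integer $k\ge1$ such that at least $k-1$
coordinates of $y$ are at most $ks$. It is non-increasing in $y$. Since
$D\le s$ means that, for some $k$, at least $k$ coordinates are at most $ks$,
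we have
\begin{equation}\label{eq:threshold}
D(z,y)>s\quad\Longleftrightarrow\quad D(y)>s\ \text{ and }\ z>sK_s(y).
\end{equation}

\begin{lemma}\label{le:block}
For all $m\ge0$, all $s>0$ and every test function $F$ on $(0,\infty)^m$,
\[
\int F(y)\,2d_s(y)\dd y\ \ge\ \int F(y)\,s\bigl(K_s(y)+1\bigr)\ind{D(y)>s}\dd y.
\]
\end{lemma}

\begin{proof}
We have $K_s(y)=j+1$ exactly when $j$ coordinates lie in $(0,(j+1)s]$ and the
others, in increasing order, exceed $(j+2)s,(j+3)s,\dots$. Fix $j$, the indices
of the $j$ small coordinates, and the values of the others. The small
coordinates then range over the whole cube $(0,(j+1)s]^j$. The others affect
neither $d_s$ nor the event $D>s$. It suffices to prove the inequality on this
cube.

For $j=0$, both sides equal $2sF$. For $j\ge1$, take $y$ uniform on the cube
and let $\mu=\mathbb{E}[F\mid D>s]$. Lemma~\ref{le:daniels} gives
\begin{align*}
\mathbb{E}[2Fd_s]&=2\int_0^s\mathbb{E}\bigl[F\,\ind{D>\tau}\bigr]\dd\tau\\
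&\ge2\mu\int_0^s\Bigl(1-\frac{j\tau}{(j+1)s}\Bigr)\dd\tau
=\frac{s(j+2)\mu}{j+1}.
\end{align*}
As $\Pr[D>s]=1/(j+1)$, the last expression is the mean of the right-hand
integrand.
\qed
\end{proof}

\begin{lemma}\label{le:cover}
Let $m\ge1$ and $s>0$. If $S\subseteq(0,\infty)^m$ is a bounded down-set on
which $D\le s$, then
\[
\int_S\sum_{i=1}^mg\bigl(x_i,d_s(x_{-i})\bigr)\dd x\ \ge\ \vol(S).
\]
\end{lemma}

\begin{proof}
We prove a stronger statement, with extra terms that account for the region
$D>s$. For $x\in(0,\infty)^k$, write $d_i=d_s(x_{-i})$ and define
\begin{align*}
\Phi_k^s(x)&=\sum_{i=1}^k\Bigl(g(x_i,d_i)\ind{x_i\le(k-1)d_i}
 +\frac{\ind{D(x_{-i})>s,\ x_i>(k-1)s}}{k}\Bigr),\\
\Psi_k^s(x)&=\sum_{i=1}^k\Bigl(g(x_i,d_i)\ind{x_i\le kd_i}
 +\ind{D(x)>s}\,\frac{1+k\,\ind{x_i>ks}}{k(k+1)}\Bigr).
\end{align*}
We claim that, for all $k\ge1$, all $s>0$ and all test functions $f$,
\begin{equation}\label{eq:chain}
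\int f\,\Psi_k^s\ \ge\ \int f\,\Phi_k^s\ \ge\ \int f.
\end{equation}
The lemma follows by taking $k=m$ and letting $f$ be the indicator of $S$,
because the extra terms of $\Psi_m^s$ vanish on $S$.

We start with the first inequality. Fix $i$ and write $z=x_i$, $y=x_{-i}$,
$d=d_s(y)$ and $K=K_s(y)\le k$. By~\eqref{eq:threshold}, the $i$-th summand of
$k(k+1)(\Psi_k^s-\Phi_k^s)$ is
\begin{multline*}
2\,\ind{(k-1)d<z\le kd}\\
+\ind{D(y)>s}\Bigl(\ind{Ks<z\le ks}-(k+1)\ind{(k-1)s<z\le ks}\Bigr).
\end{multline*}
Let $F(y)$ be the mean of $f(z,y)$ over $z\in((k-1)s,ks]$. This is a test
function. Since $f$ is non-increasing and $d\le s$, the mean of $f(\cdot,y)$
over $((k-1)d,kd]$ is at least $F(y)$. So is its mean over $(Ks,ks]$, if that
interval is not empty. Multiplying the summand by $f$ and integrating over $z$
therefore gives at least
\[
F(y)\Bigl(2d-s(K+1)\ind{D(y)>s}\Bigr).
\]
By Lemma~\ref{le:block}, the integral of this over $y$ is non-negative.

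We prove the second inequality by induction on $k$, for all $s$ at once. It
holds for $k=1$, since $\Phi_1^s=1$. Assume~\eqref{eq:chain} for $k$, and
consider $x=(y,z)\in(0,\infty)^{k+1}$ whose largest coordinate is $z$. Put
$s'=\min\{s,z/k\}$. We check that
\begin{equation}\label{eq:slice}
\Phi_{k+1}^s(y,z)\ge\Psi_k^{s'}(y).
\end{equation}
For $i\le k$, we have $D(x_{-i})=\min\{D(y_{-i}),z/k\}$, and hence
$d_s(x_{-i})=d_{s'}(y_{-i})$. So every term involving $g$ on the right also
appears on the left. The extra terms on the right vanish unless $D(y)>s'$.
Since $D(y)\le z/k$, this can only happen if $s'=s$ and $z>ks$. In that case
they add up to $(r+1)/(k+1)$, where $r$ coordinates of $y$ exceed $ks$. Also
$D(x)>s$, so $D(x_{-i})>s$ for every $i$. Exactly $r+1$ coordinates of $x$
exceed $ks$, so the extra terms on the left have the same sum. This
proves~\eqref{eq:slice}.

For fixed $z$, the function $f(y,z)\ind{y\in(0,z]^k}$ is a test function of
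$y$. By~\eqref{eq:slice} and the induction hypothesis with $s'$,
\[
\int_{(0,z]^k}f(y,z)\,\Phi_{k+1}^s(y,z)\dd y\ \ge\ \int_{(0,z]^k}f(y,z)\dd y.
\]
Integrating over $z$ and summing over the $k+1$ possible positions of the
largest coordinate completes the induction.
\qed
\end{proof}

The next lemma produces exact cost shares on a grid. Let $A$ be a finite
down-set in $\{1,2,\dots\}^m$. A \emph{line} in direction $i$ consists of all
points of $A$ with given coordinates $a_{-i}$, ordered by $a_i$. A
\emph{prefix} is an initial segment of a line. Some lines are \emph{marked},
and we require that a marked line remains marked when $a_{-i}$ is raised. Let
$M(a)$ be the set of directions in which the line through $a$ is marked. In our
application, a line is marked when agent $i$ can stop the sale by reporting
$0$.

\begin{lemma}\label{le:share}
Let $h_i:A\to[0,\infty)$ be non-increasing in $a_i$ and non-decreasing in
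$a_{-i}$, for $i=1,\dots,m$. Suppose that every down-set $S\subseteq A$
satisfies
\begin{equation}\label{eq:hall}
\sum_{a\in S}\sum_{i=1}^mh_i(a)\ge|S|,\qquad
\sum_{a\in A\setminus S}\ \sum_{i\in M(a)}h_i(a)\le|A\setminus S|.
\end{equation}
Then there are $p_i:A\to[0,1]$ with $\sum_ip_i=1$ such that, on every line in
direction $i$,
\begin{itemize}
\item $p_i$ is non-increasing;
\item the sum of $p_i$ over any prefix is at most the sum of $h_i$ over it;
\item if the line is marked, the two sums over the whole line are equal.
\end{itemize}
\end{lemma}

\begin{proof}
Consider real functions $w,\pi_1,\dots,\pi_m$ on $A$ under the following
constraints. The function $w$ is non-increasing in every coordinate. Each
$\pi_i$ is non-increasing along the lines in direction $i$, and non-negative on
those that are not marked. Put $p_i=(w-\pi_i)^+$ and minimize
\[
J=\sum_{a\in A}\Bigl(\sum_i\bigl(\tfrac12p_i(a)^2+h_i(a)\pi_i(a)\bigr)-w(a)\Bigr).
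\]

\emph{The minimum is attained.} We always have $\pi_i\ge w-p_i$, and for
$i\notin M(a)$ we also have $\pi_i\ge w^+-p_i$. Hence, at each point $a$,
\[
\sum_ih_i\pi_i-w\ \ge\ w^+\Bigl(\sum_ih_i-1\Bigr)
+w^-\Bigl(1-\sum_{i\in M(a)}h_i\Bigr)-\sum_ih_ip_i.
\]
The function $w^+$ is a non-negative combination of indicators of down-sets,
and $w^-$ is a non-negative combination of indicators of their complements.
By~\eqref{eq:hall}, the first two terms on the right have non-negative sums
over $A$. So $J\ge-\frac12\sum_{a,i}h_i(a)^2$. If we treat the $p_i$ as
variables subject to $p_i\ge0$ and $p_i\ge w-\pi_i$, then $J$ is a quadratic
function that is bounded below on a non-empty polyhedron. Such a function
attains its minimum~\cite{FW}.

\emph{We may take each $\pi_i$ non-increasing in every coordinate.} Fix the
function $w$ of a minimizer. The problem for $\pi_i$ separates over the lines
in direction $i$. On each line we minimize $\sum_a\varphi_a(\pi_i(a))$, where
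\[
\varphi_a(z)=\tfrac12\bigl((w(a)-z)^+\bigr)^2+h_i(a)z.
\]
The minimizers on a line form a closed set. It is bounded below, because each
$\varphi_a$ is bounded below and tends to infinity as $z\to-\infty$. It is also
closed under pointwise minimum, because the minimum and maximum of two
minimizers are admissible and have the same combined cost. So each line has a
least minimizer, and we choose it.

Now take two lines in direction $i$, an upper one and a lower one, whose other
coordinates are comparable. The upper line is no longer than the lower one. For
points $a\le a'$ on the two lines with $a_i=a_i'$, the function
$\varphi_{a'}-\varphi_a$ is non-decreasing, since its derivative is
\[
h_i(a')-h_i(a)+(w(a)-z)^+-(w(a')-z)^+\ge0.
\]
Exchange $\pi_i(a)$ and $\pi_i(a')$ at every such pair with
$\pi_i(a)<\pi_i(a')$. This does not increase the cost, and both lines remain
non-increasing. The sign constraints still hold, because if the upper line is
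unmarked, then so is the lower one. Hence the new values are minimizers on both
lines. The upper line already had its least minimizer, so no exchange took
place.

\emph{The shares add up to $1$.} Fix these $\pi_i$. Without any constraint on
$w$, the unique minimizer of $J$ is given pointwise by
$\sum_i(w-\pi_i)^+=1$. This solution is non-increasing, as all the $\pi_i$ are.
It is therefore admissible and must be our $w$. Thus $\sum_ip_i=1$.

\emph{The conditions on lines hold.} We may always raise $\pi_i$ by a constant
on a prefix. The derivative of $J$ in this direction is the sum of $h_i-p_i$
over the prefix, so that sum is non-negative. We may also lower $\pi_i$
slightly on the prefix if it is a whole marked line, or if $\pi_i$ strictly
decreases right after it. In these two cases the sum is zero.

Finally, let $a,a'$ be consecutive points on a line in direction $i$. If
$\pi_i(a)=\pi_i(a')$, then $p_i(a)\ge p_i(a')$ because $w(a)\ge w(a')$.
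Otherwise, the prefix ending at $a$ has sum zero. Comparing it with the
prefixes that are one point shorter and one point longer gives
$p_i(a)\ge h_i(a)\ge h_i(a')\ge p_i(a')$.
\qed
\end{proof}

We now decide when to sell. From here on, $s=1/2$ and $d(y)=\min\{D(y),1/2\}$.

\begin{definition}
A vector of inverse types is \textbf{funded} if $D\le1/2$ or some coordinate is
at most $1$. Otherwise, it is \textbf{unfunded}.
\end{definition}

A funded vector stays funded when coordinates are lowered or added. For
unfunded $y$, let $\kappa(y)=\max\{2,K_{1/2}(y)\}$. By~\eqref{eq:threshold},
$(z,y)$ is funded exactly when $z\le\kappa(y)/2$. An agent facing such a $y$
must have allocation time $1$ when she stops the sale, so the area under her
payment curve must be exactly $1$. We arrange this by moving the part of the
reference area that lies beyond $\kappa(y)/2$ evenly onto $(0,\kappa(y)/2]$.
Formally, let
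\[
h_i(x)=g\bigl(x_i,d(x_{-i})\bigr)+b(x_{-i}),\qquad
b(y)=\begin{cases}\dfrac{2}{\kappa(y)(\kappa(y)+1)}&\text{if $y$ is unfunded,}\\[2mm]
0&\text{if $y$ is funded.}\end{cases}
\]
Then $h_i$ is non-increasing in $x_i$ and non-decreasing in $x_{-i}$. For
unfunded $y$ and $\kappa=\kappa(y)$, we have $d(y)=1/2$ and
\begin{equation}\label{eq:total}
\int_0^{\kappa/2}h_i(z,y)\dd z=\frac{\kappa}{\kappa+1}+\frac1{\kappa+1}=1.
\end{equation}

\begin{lemma}\label{le:funded}
Let $B$ be the set of funded vectors in $(0,n]^m$, where $1\le m\le n$. Every
down-set $S\subseteq B$ satisfies
\[
\int_S\sum_ih_i\ge\vol(S),\qquad
\int_{B\setminus S}\ \sum_{i:\ x_{-i}\text{ unfunded}}h_i\le\vol(B\setminus S).
\]
\end{lemma}

\begin{proof}
Let $S_0=S\cap\{D\le1/2\}$. By Lemma~\ref{le:cover}, the terms $g$ alone
contribute at least $\vol(S_0)$ on $S_0$. A point $x\in S\setminus S_0$ is
funded and has $D(x)>1/2$. So it has exactly one coordinate $x_i\le1$, and
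$x_i>1/2$. Let $T_i$ be the set of these points with a given $i$. On $T_i$, the
vector $x_{-i}$ is unfunded, and $K_{1/2}(x_{-i})=1$ by~\eqref{eq:threshold}.
Hence $b(x_{-i})=1/3$ and $h_i(x)=2/3$. Subtracting $1/2$ from $x_i$ translates
$T_i$ into $S_0$. On the translate, the term $b(x_{-i})=1/3$ of $h_i$ has not
been counted yet. Together these contribute $\vol(T_i)$, which proves the first
inequality.

For the second inequality, first consider points with a coordinate at most $1$.
If $x_{-i}$ is unfunded, then $x_i$ is the only such coordinate. So these
points, where the integrand is non-zero, form disjoint segments $x_i\in(0,1]$
with $x_{-i}$ fixed and unfunded. On each segment, the integrand is $h_i$,
which is non-increasing and has mean $2/3+b(x_{-i})\le1$. The set
$B\setminus S$ meets the segment in a final piece, so the integral over that
piece is at most its length.

At all other points of $B$, we show that the integrand is at most $1$. Sort the
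coordinates so that $1<x_1\le x_2\le\cdots$, and let $k$ be the least index
with $x_k\le k/2$. Then $k\ge3$. If $x_{-i}$ is unfunded, then $i\le k$ and
$\kappa(x_{-i})\ge k$. The terms $b$ therefore add up to at most $2/(k+1)$. We
have $\lceil2x_1\rceil\ge3$. By the choice of $k$, we also have
$\lceil2x_j\rceil\ge j+1$ for $j<k$, and so $\lceil2x_k\rceil\ge k$. The
integrand is thus at most
\[
\frac16+\sum_{j=2}^{k-1}\frac2{(j+1)(j+2)}+\frac2{k(k+1)}+\frac2{k+1}
=\frac56+\frac2{k(k+1)}\le1.
\]
\qed
\end{proof}

Fix an integer $N\ge1$ and let $\eta=1/(2N)$. For each non-empty set $I$ of
agents, divide $(0,n]^I$ into the cells $\prod_{i\in I}((a_i-1)\eta,a_i\eta]$.
Whether $x$ is funded, whether $x_{-i}$ is funded, and the value of $b(x_{-i})$
are all constant on each cell, because all the thresholds involved are multiples
of $1/2$. Let $A$ be the set of funded cells, mark the lines with $x_{-i}$
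unfunded, and replace each $h_i$ by its cell averages. Averaging preserves the
monotonicity of $h_i$, and Lemma~\ref{le:funded} gives~\eqref{eq:hall}. So
Lemma~\ref{le:share} supplies a table of cost shares for $I$. Its conclusions
are linear constraints, so a table can be found by linear programming. All
tables are fixed before any reports are made.

\vspace{.1in}
\noindent\framebox{\parbox{0.97\textwidth}{%
\begin{center}
\textbf{Cost Sharing on a Grid (CSG$_N$)}
\end{center}
\begin{flushright}
Strategy-proofness: Yes\\
Individual rationality: Yes\\
Ex post budget balance: Yes
\end{flushright}
\begin{itemize}
\item Compute the inverse types $x$ and the set $I=\{i: x_i\le n\}$.
\item If $x$ is unfunded, there is no sale and no payment.
\item If $x$ is funded, the bug is sold. The agents in $I$ pay the shares that
the table for $I$ assigns to their cell. The others pay $0$.
\item The allocation times are given by~\eqref{eq:time}.
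\end{itemize}
}}
\vspace{.1in}

Coordinates above $n$ have no effect on whether a vector is funded, so the
mechanism is well defined.

\begin{claim}
\textsc{CSG}$_N$ is feasible, and $t_i(v)\le2D^*(v)+1/N$ for every agent and
every profile.
\end{claim}

\begin{proof}
Let $\hat x_j$ be $x_j$ rounded up to a multiple of $\eta$ if $x_j\le n$, and
let $\hat x_j=\infty$ otherwise. Fix $i$ and the other reports, and put
$y=\hat x_{-i}$. Write $p(z)$ and $t(z)$ for the payment and time of agent $i$
when she reports inverse type $z$. Both are constant on each grid interval and
on $(n,\infty]$. The payment is non-negative, non-increasing and zero beyond
$n$. For $z$ a multiple of $\eta$ or $z=\infty$, Lemma~\ref{le:share} gives the
following.

\begin{itemize}
\item If $y$ is funded, then $\int_0^zp\le G(z,d(y))\le1$. Here we use that
rounding the other coordinates up can only increase $g$.
\item If $y$ is unfunded, then $p$ vanishes beyond $\kappa(y)/2\le n$, and
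$\int_0^\infty p=1$ by~\eqref{eq:total}. For $0<z\le\kappa(y)/2$, we have
\[
\int_0^zp\le G(z,d(y))+z\,b(y)\qquad\text{and}\qquad p(z)\ge b(y).
\]
To see the last inequality, subtract the inequality for the longest proper
prefix from the equality for the whole line. This shows that $p$ is at least
the average of $h_i$ on the last cell, which is at least $b(y)$. Monotonicity
extends the bound to the earlier cells.
\end{itemize}

In both cases $0\le t(z)\le\int_0^\infty p\le1$. An agent with true inverse
type $x_i<\infty$ who reports $z$ has utility $(1-t(z)-x_ip(z))/x_i$. As $p$ is
non-increasing,
\[
t(z)+x_ip(z)-\int_0^{x_i}p=\int_{x_i}^z\bigl(p(r)-p(z)\bigr)\dd r\ge0,
\]
with equality at $z=x_i$. So truthful reporting is optimal and gives utility
$(1-\int_0^{x_i}p)/x_i\ge0$. An agent of type $0$ pays nothing when truthful,
and no report gives her a negative payment. If the bug is sold, the payments
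add up to $1$. If not, every $x_{-i}$ is unfunded, so $p_i=0$ and
$t_i=\int_0^\infty p=1$. The mechanism is feasible.

The delay bound is trivial if $D(x)>1/2$. Otherwise $x$ is funded, and the
minimum defining $D(x)$ is attained at a coordinate that is at most $n/2$.
Hence $D(\hat x)\le D(x)+\eta$. In both cases above,
$t(\hat x_i)\le G(\hat x_i,d(y))$. In the second case, this is because the
subtracted term $zp(z)$ in~\eqref{eq:time} is at least $z\,b(y)$.
By~\eqref{eq:goal},
\[
t_i(v)=t(\hat x_i)\le2D(\hat x)\le2D^*(v)+1/N.
\]
\qed
\end{proof}

\begin{theorem}\label{th:main}
For every $n$, there is a deterministic feasible mechanism with non-negative
payments such that
\[
t_i(v)\le2D^*(v)\qquad\text{for all $i$ and all }v\in[0,\infty)^n.
\]
In particular, it is \textsc{$2$-Max-Delay-Competitive} on all profiles in
which at least one agent does not participate under \textsc{CSOD}.
\end{theorem}

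The bound $2D^*$ holds without any assumption on the profile. We need (A2) only
to identify $D^*$ with the \textsc{Max-Delay} of the benchmark.

\begin{proof}
View a deterministic mechanism as a point in a product of copies of
$[0,1]^{2n}$, one copy for the times and payments at each profile. This space
is compact by Tychonoff's theorem. Let $\mathcal{M}_N$ be the set of points
that are strategy-proof and individually rational, collect exactly $1$ at
funded profiles, have all $p_i=0$ and $t_i=1$ at unfunded profiles, and satisfy
$t_i\le2D^*+1/N$ everywhere. Each requirement is a family of linear equations
or weak linear inequalities involving at most two profiles each. So
$\mathcal{M}_N$ is closed. It contains \textsc{CSG}$_N$, and
$\mathcal{M}_{N+1}\subseteq\mathcal{M}_N$. Hence $\bigcap_N\mathcal{M}_N$ is
not empty, and any of its members has the stated properties.
\qed
\end{proof}

\begin{corollary}\label{co:sum}
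The mechanism of Theorem~\ref{th:main} is \textsc{$4$-Sum-Delay-Competitive} on
all profiles in which at least half of the agents do not participate under
\textsc{CSOD}.
\end{corollary}

\begin{proof}
Its \textsc{Sum-Delay} is at most $2nD^*$, while that of \textsc{CSOD} is
$(n-k^*)D^*\ge nD^*/2$.
\qed
\end{proof}

\section{Lower Bounds}

We now show that the constant in Theorem~\ref{th:main} cannot be improved. The
results of this section allow randomized mechanisms. They use the largest
expected delay as \textsc{Max-Delay}, so they also apply to the expectation of
the largest delay. As in~\cite{GHKSW}, we test the mechanism on an
equal-revenue prior, which is a uniform prior on the inverse types.

\begin{theorem}\label{th:lower}
Consider a feasible, possibly randomized mechanism for $n\ge3$ agents with
types in $[0,\infty)$.
\begin{itemize}
\item If it is \textsc{$\alpha$-Max-Delay-Competitive} on all profiles
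satisfying (A2), then $\alpha\ge2-2/(n-1)$.
\item If it is \textsc{$\alpha$-Sum-Delay-Competitive} on the profiles of
Corollary~\ref{co:sum}, then $\alpha\ge2(1-1/k)(1-k/n)$ for every integer $k$
with $2\le k\le n/2$. In particular, $\alpha\ge2-O(1/\sqrt n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $2\le k<n$. Suppose that, on every profile with at most $k$ positive types,
the average allocation time of the agents of type $0$ is at most $cD^*$. We
prove that $c\ge2(k-1)/k$. The first statement then follows with $k=n-1$ and
$c=\alpha$, and the second with $c=\alpha n/(n-k)$.

Fix $\varepsilon>0$ and an integer $R\ge1$, and let $\delta=\varepsilon/R$.
Choose a set $T$ of $k$ agents uniformly at random. Draw their inverse types
independently and uniformly from $\{\delta,2\delta,\dots,R\delta\}$. Give all
other agents type $0$.

Fix $i\in T$ and the other types. Let $t^r,p^r$ be the time and payment of
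agent $i$ at inverse type $r\delta$, and let $t^\infty,p^\infty$ be those at
type $0$. Individual rationality gives $p^\infty\le0$. Put $C_0=0$ and
$C_r=t^r+r\delta p^r$. We have
\[
C_{r-1}\le t^r+(r-1)\delta p^r=C_r-\delta p^r.
\]
For $r\ge2$ this is strategy-proofness, and for $r=1$ it says $t^1\ge0$.
Summing, and using strategy-proofness once more, we get
\[
\delta\sum_{r=1}^Rp^r\le C_R\le t^\infty+\varepsilon p^\infty\le t^\infty.
\]
So the expected payment of agent $i$ is at most $t^\infty/\varepsilon$.

Now choose $i$ uniformly from $T$. Given the set $T\setminus\{i\}$ and its
inverse types $y$, agent $i$ is uniform among the remaining agents. Our
assumption therefore gives $\mathbb{E}[t^\infty]\le c\,\mathbb{E}[D(y)]$. We
can generate $y$ by rounding up a uniform point of $(0,\varepsilon]^{k-1}$.
Before rounding, $D$ is uniform on $(0,\varepsilon/(k-1)]$ by
Lemma~\ref{le:daniels}, and rounding adds at most $\delta$. Thus the expected
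total payment is at most
\[
kc\Bigl(\frac1{2(k-1)}+\frac1R\Bigr).
\]

By budget balance, the expected total payment equals the probability of a sale.
On each profile that we draw, some agent has expected allocation time at most
$cD^*\le c\varepsilon$. Her time is $1$ whenever there is no sale, so the
probability of a sale is at least $1-c\varepsilon$. Letting $\varepsilon\to0$
and $R\to\infty$ gives $c\ge2(k-1)/k$.
\qed
\end{proof}

Our mechanism sometimes declines to buy a bug that \textsc{CSOD} would buy, and
its competitive ratio relies on (A2). Both features are unavoidable. The
argument adapts the first step of the undominance proof in~\cite{GYB}.

\begin{proposition}\label{pr:A2}
Let $n\ge2$, with types in $[0,\infty)$. A feasible mechanism that sells with
probability $1$ at $(1/n,\dots,1/n)$ has no finite \textsc{Max-Delay} ratio on
the profiles satisfying (A2). Consequently, no feasible mechanism has a finite
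\textsc{Max-Delay} ratio on the set of all profiles.
\end{proposition}

\begin{proof}
Let $H>1$. We show that $t_i=0$ and $p_i=1/n$ for all $i$ on $\{1/n,H\}^n$, by
induction on the number of agents of type $H$. If there are none, this is the
only individually rational way to collect $1$. Otherwise, each agent of type
$H$ could obtain time $0$ at price $1/n$ by reporting $1/n$. Under
strategy-proofness, a higher type is served no later, and equal times carry
equal payments. So she has $t_i=0$ and $p_i=1/n$, and the sale is certain. The
agents of type $1/n$ must cover the rest of the cost, which again forces
$t_i=0$ and $p_i=1/n$.

Agent $1$ therefore has utility $0$ at $(1/n,H,\dots,H)$. By reporting $0$ she
would pay at most $0$, so her time at $(0,H,\dots,H)$ must be $1$. That profile
satisfies (A2) and has $D^*\le1/H$, and $H$ is arbitrary.

Finally, \textsc{CSOD} has \textsc{Max-Delay} $0$ at $(1/n,\dots,1/n)$. A
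mechanism with a finite ratio on all profiles would have to sell there with
probability $1$.
\qed
\end{proof}

\section{Conclusions and Future Work}

For unbounded valuations, and on profiles where the benchmark has a free rider,
the best \textsc{Max-Delay} ratio that holds for all numbers of agents is
exactly $2$. A deterministic mechanism attains it. For \textsc{Sum-Delay}, when
at least half of the agents are free riders under the benchmark, the best such
ratio lies between $2$ and $4$.

The main practical question is whether a polynomial-time mechanism can achieve
the ratio $2$ for unbounded valuations, since our largest table has up to
$(2nN)^n$ cells. It would also be interesting to close the gap for
\textsc{Sum-Delay} and to find the exact \textsc{Max-Delay} ratio for each
fixed $n$. Finally, our lower bounds use valuations far above the cost.
Theorem~\ref{th:main} remains valid when valuations are capped, as in (A1), but
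we do not claim that its constant is optimal there.

\end{document}
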